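# Testing out-degree heterogeneity with the help of in-degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power of tests of $H_0:\alpha_1=\cdots=\alpha_n$ in the $p_0$ model for directed networks. The likelihood ratio test has the power of a chi-square test with $n$ degrees of freedom, and this cannot be improved in the worst case. We ask what changes when outgoingness and popularity rank the nodes in the same unknown order. For evenly spread popularity parameters, we find the exact asymptotic minimax power. It is given by the same formula with $n$ replaced by $r_n\approx0.3585M$, where $M$ counts the nodes whose popularity is within one standard error of the largest or the smallest. In a dense network, the detectable squared signal thus falls from order $n^{1/2}$ to order $n^{1/4}$. The optimal test needs no knowledge of the parameters and keeps its level in finite samples. For arbitrary popularity parameters, including those giving bounded degrees, we bound the detectable signal above and below by one explicit functional of their empirical distribution.

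## 1 Introduction

The nodes of a directed network differ both in how many edges they send and in how many they receive. The $p_0$ model (Holland and Leinhardt, 1981; Yan, Leng and Zhu, 2016) assigns one parameter to each tendency. Its edges $a_{i,j}$, $i\ne j$, are independent, with
$$
\mathbb P(a_{i,j}=1)=\mu(\alpha_i+\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x},
$$
where $\alpha_i$ is the outgoingness and $\beta_i$ the popularity of node $i$.

Pan, Wang and Yan (2025) proved Wilks-type theorems for the likelihood ratio test (LRT) of equal outgoingness, following the undirected theory of Yan et al. (2025). Qu et al. (2024) gave separate tests for the two kinds of heterogeneity in a semiparametric model. Optimality has been studied in undirected models. Mukherjee, Mukherjee and Sen (2018) found detection thresholds for sparse signals, and Nandy and Bhattacharya (2023) showed that the LRT of a specified null attains the minimax rate in Euclidean distance.

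Pan, Wang and Yan examine power by simulation. In their design, $\alpha_i$ and $\beta_i$ both increase with $i$ over the tested nodes, so the in-degrees indicate which nodes should send more edges. The LRT makes no first-order use of this information, which has no counterpart in an undirected graph. We ask how much it is worth. If the common order were observed, the problem would resemble testing against a monotone Gaussian mean, where the critical squared signal has order $(\log n)^{1/2}$ (Wei, Wainwright and Guntuboyina, 2019). Without any order it is $n^{1/2}$. Here the order is a nuisance parameter, seen with noise through the same edges that carry the signal. To our knowledge, this problem has not been studied.

We obtain three results. Theorem 1 is a benchmark: it gives the power of the LRT and shows that no test guarantees more against unrestricted alternatives. Theorem 2 treats arbitrary $\boldsymbol\beta$ and shows that the gain is governed by how tightly the popularity parameters crowd together. Theorem 3, the main result, gives the exact minimax power for evenly spread $\boldsymbol\beta$, together with a test that attains it.

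Two difficulties arise. The in-degrees that select the nodes are dependent on the out-degrees being tested. We therefore condition on them, as Cochran (1950) did for matched samples, and use negative association. Moreover, the hardest alternatives hide a few unusual senders among nodes whose popularities cannot be told apart. We handle them with sparse priors and exponential statistics, in the manner of Ingster and Suslina (2003), weighted by scores of the in-degree ranks.

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 discusses their scope. The theorems are proved in Section 5 and the supporting lemmas in Section 6.

## 2 Main results

Let $n\ge4$, and let $d_i=\sum_{j\ne i}a_{i,j}$ and $b_j=\sum_{i\ne j}a_{i,j}$ be the out- and in-degrees. We identify the model by $\sum_i\alpha_i=0$, so that the null is $H_0:\boldsymbol\alpha=0$. Define
$$
p_j=\mu(\beta_j),\quad w_j=p_j(1-p_j),\quad v=\sum_jw_j,\quad h_i=v^{1/2}\alpha_i,\quad \Delta=\sum_ih_i^2 .
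$$
Thus $v$ is essentially the null variance of an out-degree, and $\Delta$ is the squared signal. Fix a level $\tau\in(0,1)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\tau=\Phi^{-1}(1-\tau)$. With $\ell$ the log-likelihood, put $\Lambda=2(\sup\ell-\sup_{H_0}\ell)$.

We measure popularity on the scale
$$
y_j=2n^{1/2}\arcsin p_j^{1/2},\qquad dy_j/d\beta_j=(nw_j)^{1/2},
$$
on which one unit is one standard error. Let $\mathcal B(\boldsymbol\beta^*,\epsilon)$ consist of all $\boldsymbol\beta$ for which $\max_j|y_j-y_j^*|\le\epsilon$ after some relabelling of the nodes. A star marks quantities computed from $\boldsymbol\beta^*$.

**Theorem 1.** *Let $\delta\ge0$.*

*(a) If $v/n^{1/2}\to\infty$ and $\Delta/(2n)^{1/2}\to\delta$, then $(\Lambda-n)/(2n)^{1/2}\to N(\delta,1)$ in distribution. Hence the LRT has limiting power $\Phi(\delta-z_\tau)$.*

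*(b) Suppose $v^*/n^{1/2}\to\infty$. For any tests of level $\tau$ at $(0,\boldsymbol\beta^*)$, there are parameters with $\boldsymbol\beta\in\mathcal B(\boldsymbol\beta^*,1/\log n)$ and $\Delta/(2n)^{1/2}\to\delta$ at which their power is at most $\Phi(\delta-z_\tau)+o(1)$.*

Call $(\boldsymbol\alpha,\boldsymbol\beta)$ *concordant* if $(\alpha_i-\alpha_j)(\beta_i-\beta_j)\ge0$ for all $i,j$. Let $\mathcal C(\mathcal B,\rho)$ be the set of concordant pairs with $\boldsymbol\beta\in\mathcal B$, $\|\boldsymbol\alpha\|_\infty\le1$ and $\Delta\ge\rho$. The minimax power is
$$
\Pi(\mathcal B,\rho)=\sup_\phi\ \inf_{\mathcal C(\mathcal B,\rho)}\mathbb E\phi,
$$
where $\phi$ ranges over tests of level $\tau$ at every $(0,\boldsymbol\beta)$ with $\boldsymbol\beta\in\mathcal B$.

Put $\hat p_j=b_j/(n-1)$, and compute $\hat w_j$, $\hat v$ and $\hat y_j$ from the $\hat p_j$. The residuals $u_i=d_i-\sum_{j\ne i}\hat p_j$ sum to zero. Let $R_i$ be the rank of $b_i$ from the top, with ties broken at random. Let $\mathcal S$ consist of the singletons and the sets $\{i:R_i\le k\}$, $1\le k<n$, and write $\langle S\rangle=\min(|S|,n-|S|)$. The scan test $\phi_1$ rejects if
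$$
\Big|\sum_{i\in S}u_i\Big|>3\langle S\rangle^{1/2}\{(\hat v\log n)^{1/2}+\log n\}\quad\text{for some }S\in\mathcal S .
$$

For a closed interval $I$, let $n_I$, $n_I^+$ and $n_I^-$ count the $y_j^*$ inside, above and below $I$. Define
$$
D(x)=\max_{|I|=x}\Big(1+\frac{n_I}{1+n_I^+}\Big)\Big(1+\frac{n_I}{1+n_I^-}\Big).
$$
This is the largest factor by which the empirical odds of being less popular than a threshold grow when the threshold moves by $x$ standard errors.

**Theorem 2.** *Let $\boldsymbol\beta^*\in\mathbb R^n$ be any vector with $v^*\ge4$, and let $\mathcal B=\mathcal B(\boldsymbol\beta^*,1)$.*

*(a) The test $\phi_1$ has size at most $1/n$ for every $\boldsymbol\beta\in\mathbb R^n$. For an absolute constant $C$, its power on $\mathcal C(\mathcal B,\rho)$ is at least $1-C/n$ whenever*
$$
\rho\ge C(\log n)^3\,D\big(C(\log n)^{3/2}\big)^{1/2}.
$$

*(b) For each $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, such that $\Pi(\mathcal B,\rho)\le\tau+\varepsilon$ whenever $\rho\le c\min\{n,D(1)\}^{1/2}$.*

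For example, let the $\beta_i^*$ be the quantiles of a fixed law at $i/(n+1)$. For a point mass, $D(1)\ge n$ and the rate of the LRT cannot be improved. For a normal law, $D(C(\log n)^{3/2})$ is bounded and a signal of order $(\log n)^3$ suffices. For a Beta$(a,a)$ law, $D(x)\asymp1+x^an^{1-a/2}$ when $1\le x\le(\log n)^2$, so the critical signal is $n^{\max(2-a,0)/4+o(1)}$.

We now turn to exact constants. Let $Q$ be a fixed twice continuously differentiable function on $[0,1]$ with $Q'>0$. Suppose that, for some $\eta>0$,
$$
\beta_i^*=B_n+L_nQ\Big(\frac{i-1}{n-1}\Big),\qquad L_n>0,\qquad \min(1,L_n^2)\,n\min_jw_j^*\ge n^\eta. \tag{1}
$$
This allows expected degrees as small as any positive power of $n$. The numbers of nodes per standard error at the two ends are
$$
M_+=\frac{(n/w_n^*)^{1/2}}{L_nQ'(1)},\qquad M_-=\frac{(n/w_1^*)^{1/2}}{L_nQ'(0)},\qquad M=M_++M_- .
$$
Let $s>0$ solve $s^2=2(1-e^{-s^2})$, so that $s^2\approx1.5936$. Put $\omega=\varphi/(1-\Phi)$, $\mathcal I=\int\omega\varphi\approx0.9032$ and
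$$
r_n=\frac{s^4}{2\mathcal I(e^{s^2}-1)}\,M\approx0.3585\,M .
$$

To define the optimal test, let $\Psi(z)=\int_z^\infty(1-\Phi)$ and $J=\omega\circ\Psi^{-1}$. Let $\hat M_+$ be the number of $\hat y_j$ within $\log n$ of their maximum, divided by $\log n$. Define $\hat M_-$ in the same way from the minimum. Assign signs and scores by
$$
(\sigma_i,J_i)=\begin{cases}\big(1,\ J(R_i/\hat M_+)\big),&R_i\le n/2,\\ \big(-1,\ J((n+1-R_i)/\hat M_-)\big),&R_i>n/2 .\end{cases}
$$
With $\lambda=s(1+\hat v)^{-1/2}$, set
$$
\xi_i=\frac{e^{\sigma_i\lambda d_i}}{\prod_{j\ne i}\{1+\hat p_j(e^{\sigma_i\lambda}-1)\}}-1,\qquad T=\sum_iJ_i\xi_i. \tag{2}
$$
Under $H_0$, given $\boldsymbol b$ and the ranks, the senders to each node form independent uniform subsets of known sizes. The conditional law of $T$ is therefore known and easy to sample. The test $\phi_2$ rejects if $\phi_1$ does, or if $T$ exceeds the upper $(\tau-1/n)$-quantile of this law. Its size is at most $\tau$ for every $\boldsymbol\beta$ and every $n>1/\tau$.

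**Theorem 3.** *Assume (1). Let $\delta>0$, $\mathcal B_n=\mathcal B(\boldsymbol\beta^*,1/\log n)$ and $\rho_n=\delta(2r_n)^{1/2}$. Then*
$$
\lim_{n\to\infty}\Pi(\mathcal B_n,\rho_n)=\lim_{n\to\infty}\ \inf_{\mathcal C(\mathcal B_n,\rho_n)}\mathbb E\phi_2=\Phi(\delta-z_\tau).
$$

Concordance thus replaces the $n$ degrees of freedom in Theorem 1 by $r_n=o(n)$. For fixed $B_n$ and $L_n$, we have $r_n\asymp n^{1/2}$. If then $n^{1/4}\ll\Delta\ll n^{1/2}$, the power of $\phi_2$ against every concordant alternative tends to one, while that of the LRT tends to $\tau$.

**Remark 1.** The gain is larger for smooth alternatives. Let $\boldsymbol\beta=\boldsymbol\beta^*$ satisfy (1), and let $\alpha_i$ increase linearly in $i$ with $\|\boldsymbol\alpha\|_\infty\le1$. Inequality (10) below shows that $\phi_1$ is consistent once $\Delta\gg\log n$. Rejecting when either $\phi_1$ or the LRT rejects loses no power and adds at most $1/n$ to the size. This is an instance of the power enhancement principle of Fan, Liao and Yao (2015).

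## 3 Numerical illustration

We evaluate the limiting formulas for $\beta_i^*=(i-1)L_n/(n-1)$ with $L_n=0.2\log n$. Apart from their reference node, this is one of the designs of Pan, Wang and Yan (2025). We take $\tau=0.05$ and choose $\Delta$ so that the formula of Theorem 3 gives power $0.9$.

| $n$ | $M$ | $r_n$ | Power of the LRT from Theorem 1 |
|---|---|---|---|
| 100 | 45.8 | 16.4 | 0.32 |
| 500 | 79.1 | 28.4 | 0.17 |
| 10000 | 266.5 | 95.6 | 0.09 |

These figures are asymptotic values, not simulation results. The $\xi_i$ are strongly skewed, so the power of $\phi_2$ may approach its limit slowly.

## 4 Discussion

The popularity parameters drop out of the limiting null law of the LRT, yet they determine how much concordant heterogeneity can be detected. Under (1), only their density at the two extremes matters. Transposing the adjacency matrix gives the corresponding results for testing equal popularity.

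Our optimality results concern all $n$ nodes. Both tests remain valid for a fixed subset when applied to its induced subgraph, but we do not claim that they are then optimal. The bounds in Theorem 2 differ by logarithms, both in the leading factor and in the argument of $D$. We have not determined the exact power outside (1).

## 5 Appendix

The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, are absolute in Lemmas 1 and 2 and in Section 5.2. Elsewhere they may depend on fixed quantities such as $Q$, $\eta$ and $\delta$. Conditioning on $\boldsymbol b$ includes the tie-breaking, and $\pi_{ij}=\mathbb P(a_{i,j}=1\mid\boldsymbol b)$.

A family of random variables is negatively associated (NA) if increasing functions of disjoint subfamilies have nonpositive covariance. Independent Bernoulli variables conditioned on their sum are NA. The property is preserved by independent unions and by taking increasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). Hence, given $\boldsymbol b$, the columns are independent and the $a_{i,j}$ are NA. Bernstein's inequality applies to their sums, because the moment generating functions are bounded by those of independent copies.

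**Lemma 1.** *Suppose $\|\boldsymbol\alpha\|_\infty\le1$, and let $i,j,k$ be distinct.*

*(a) If $\hat w_j>0$, then $\operatorname{logit}\pi_{ij}=\operatorname{logit}\hat p_j+\alpha_i+\epsilon_{ij}$, where*
$$
|\epsilon_{ij}|\le\min\{\|\boldsymbol\alpha\|_\infty,\ (\|\boldsymbol\alpha\|_2^2+2\|\boldsymbol\alpha\|_\infty)/(n-2)\}.
$$
*In all cases, $\pi_{ij}(1-\pi_{ij})\asymp\hat w_j$ and $|\pi_{ij}-\hat p_j|\lesssim\hat w_j$.*

*(b) If $\alpha_i\ge\alpha_k$, then $\pi_{ij}-\pi_{kj}\ge c\hat w_j(\alpha_i-\alpha_k)$.*

*(c) $|\mathrm{Cov}(a_{i,j},a_{k,j}\mid\boldsymbol b)|\lesssim\hat w_j/n$.*

*(d) With $\epsilon=(1+\|\boldsymbol\alpha\|_2^2)/n$, we have $\mathbb E\hat p_j=p_j+O(w_j\epsilon)$ and $\mathbb E\hat v=v+O(v\epsilon)$. Also $\mathbb E\hat v\asymp v$ and $\mathrm{Var}\,\hat v\lesssim v/n$.*

We record three elementary facts. First, $w_j^{1/2}=\frac12\sin(y_j/n^{1/2})$. Moving each $y_j$ by at most $\epsilon$ therefore changes $(nw_j)^{1/2}$ and $v^{1/2}$ by at most $\epsilon/2$.

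Second, our priors will produce vectors $\boldsymbol\alpha$ with nonzero mean $\bar\alpha$. *Recentring* to $(\boldsymbol\alpha-\bar\alpha,\boldsymbol\beta+\bar\alpha)$ preserves concordance and the law of the graph. It moves $y_j$ by at most $n^{1/2}|\bar\alpha|/2$ and $\log v$ by at most $|\bar\alpha|$.

Third, let $\mathcal L_i(a)$ be the likelihood ratio of row $i$ for $\alpha_i=a$ against $\alpha_i=0$, with $\boldsymbol\beta$ fixed. For $|a|,|a'|\le1$, the null expectation satisfies
$$
\mathbb E_0\mathcal L_i(a)\mathcal L_i(a')=\prod_{j\ne i}\{1+w_j\chi_j(a)\chi_j(a')\},\qquad \chi_j(a)=\frac{\mu(a+\beta_j)-p_j}{w_j}=a+O(a^2). \tag{3}
$$

### 5.1 Proofs for Theorem 1

**Proof of (a).** *Step 1: the residuals.* We have $\|\boldsymbol\alpha\|_2^2=\Delta/v\to0$. The variables $Z_i=v^{-1/2}(d_i-\sum_{j\ne i}p_j)$ are independent with means $h_i\{1+o(1)\}$. Their variances are $1+\kappa\alpha_i+O(\alpha_i^2+1/v)$, where $|\kappa|\le1$ and $\kappa$ is free of $i$. The variances therefore sum to $n+o(n^{1/2})$.

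The third, fourth and eighth central moments are $O(v^{-1/2})$, $3+o(1)$ and $O(1)$. Also $\sum(|h_i|+|h_i|^3)=O(n^{3/4})$ and $\sum h_i^4=O(n)$. Expanding about the means and using Lyapunov's theorem gives
$$
\frac{\sum Z_i^2-n}{(2n)^{1/2}}\to N(\delta,1),\qquad \sum Z_i^3=O_p(n^{3/4}),\qquad \sum Z_i^4=O_p(n). \tag{4}
$$
Put $e_j=v^{-1/2}(\hat p_j-p_j)$ and $e=\sum e_j$. Then $v^{-1/2}u_i=Z_i-e+e_i$ and $\sum Z_i=(n-1)e$. By Lemma 1(d), $e^2+\sum e_j^2=O_p(1/n)$. Hence (4) also holds with $v^{-1/2}u_i$ in place of $Z_i$. The same lemma gives $\hat v/v=1+o_p(n^{-1/2})$.

*Step 2: the likelihood ratio.* Put $t_i=u_i/\hat v$ and $\hat\kappa=\sum\hat w_j(1-2\hat p_j)$. By (4), $\max|t_i|=o_p(1)$. We claim that
$$
\Lambda=\hat v\sum t_i^2-\frac{\hat\kappa}3\sum t_i^3+O\Big(\sum t_i^2+\hat v\sum t_i^4\Big). \tag{5}
$$
The last two terms are $O_p(n^{3/4}v^{-1/2}+n/v)=o_p(n^{1/2})$, so (5) proves (a).

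The null fit has edge probabilities $\hat p_j$. Adding $t_i$ to $\alpha_i$ in that fit gives
$$
\Lambda/2\ge\sum_it_id_i-\sum_{i\ne j}\log\{1+\hat p_j(e^{t_i}-1)\},
$$
and a Taylor expansion yields the lower bound in (5).

For the upper bound, let $t_i'=(u_i-u_0)/\{\hat v-n\hat w_i/(n-1)\}$, with $u_0$ chosen so that $\sum t_i'=0$. Then $|u_0|\lesssim n^{-1}\sum|t_i|$. Set
$$
q_{ij}=\hat p_j+\hat w_j\{t_i'+t_j'/(n-1)\}\in[0,1],\qquad i\ne j.
$$
The column sums of this array are $b_j$. Its row sums differ from $d_i$ by a constant, which must be zero because the totals agree. Since $\ell$ depends only on these margins, Gibbs' inequality gives $\Lambda/2\le\sum_{i\ne j}\mathrm{KL}(q_{ij}\|\hat p_j)$, where KL is the divergence between Bernoulli laws.

Write $q_{ij}=\hat p_j+\hat w_j(t_i+t_{ij})$. Then $\sum_{i\ne j}\hat w_jt_{ij}^2\lesssim\sum t_i^2/\hat v$. By the Cauchy–Schwarz inequality, dropping the $t_{ij}$ changes the bound by $O(\sum t_i^2)$. Finally, with $w=p(1-p)$,
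$$
\mathrm{KL}(p+wt\|p)=wt^2/2-w(1-2p)t^3/6+O(wt^4).
$$
This proves (5). ∎

**Proof of (b).** Take $\boldsymbol\beta=\boldsymbol\beta^*$ and $\alpha_i=\pm gv^{-1/2}$ with independent fair signs, where $ng^2=\delta(2n)^{1/2}$. After recentring, these parameters have the required properties with prior probability tending to one.

The mixture likelihood ratio is $\prod(1+X_i)$, where the $X_i$ are independent and centred under the null. By (3), $\mathbb E_0X_i^2=\{1+o(1)\}g^4/2$. Also $|X_i|\lesssim g^2(1+Z_i^2)e^{g|Z_i|}$, so $\mathbb E_0X_i^4\lesssim g^8$. The log-likelihood ratio therefore tends to $N(-\delta^2/2,\delta^2)$, and the Neyman–Pearson lemma gives the bound. ∎

### 5.2 Proofs for Theorem 2

In the upper bounds, we label the nodes of a concordant pair so that both $\alpha_i$ and $y_i$ are nonincreasing in $i$. The next lemma describes the alternatives that the scan can miss.

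**Lemma 2.** *The test $\phi_1$ has size at most $1/n$. Moreover, the following holds for a sufficiently large $C$, with*
$$
x=C(\log n)^{1/2},\qquad \nu=C\{(\log n)^{1/2}+v^{-1/2}\log n\}.
$$
*Suppose that $\phi_1$ accepts with probability exceeding $C/n$ at a concordant pair with $\|\boldsymbol\alpha\|_\infty\le1$ and $v\ge1$. Then there is a vector $\boldsymbol\theta$ such that:*

*(i) $\sum\theta_i=0$, $\|\boldsymbol\theta\|_\infty\le\nu$, and $\theta_i-ch_i$ is nonincreasing in $i$;*

*(ii) for every $t$, some set $S$ with $\{i:y_i\ge t\}\subseteq S\subseteq\{i:y_i>t-x\}$ satisfies $|\sum_S\theta_i|\le\nu\langle S\rangle^{1/2}$.*

By taking complements, (ii) is invariant under $(\boldsymbol\theta,\boldsymbol y)\mapsto(-\boldsymbol\theta,-\boldsymbol y)$. Each bound at the top of the order therefore has a counterpart at the bottom.

**Proof of (a).** Suppose that $\phi_1$ accepts with probability exceeding $C/n$, and take $\boldsymbol\theta$ from Lemma 2. Let $m=\lceil\log_2n\rceil$, and let $D_0$ be $D(2(m+1)x)$ computed from $\boldsymbol y$ instead of $\boldsymbol y^*$. Enlarging intervals shows that $D_0\le D(2(m+1)x+2)$.

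The centred vectors $\boldsymbol\theta-c\boldsymbol h$ and $\boldsymbol h$ are similarly ordered, so their inner product is nonnegative and $\|\boldsymbol\theta\|_2^2\ge c^2\Delta$. It is thus enough to prove
$$
\|\boldsymbol\theta\|_2^2\lesssim\nu^2D_0^{1/2}\log n. \tag{6}
$$

*Step 1: a pointwise bound.* Let $N(t)=\#\{i:y_i\ge t\}$. Choose $t_0$ such that $\theta_i\ge0$ when $y_i>t_0$ and $\theta_i\le0$ when $y_i<t_0$. For $t\ge t_0+x$, the set in (ii) contains no negative coordinate, so
$$
0\le\sum_{y_i\ge t}\theta_i\le\nu\min\{N(t-x),\,n-N(t)\}^{1/2}. \tag{7}
$$
We claim that, for every $i$,
$$
\theta_i\le2\nu\{1+N(y_i+mx)\}^{-1/2}. \tag{8}
$$
By (i), we may assume that $\theta_i>0$ and $N(y_i+mx)\ge1$. Then $y_i\ge t_0$. Since $2^m\ge n$, some $t=y_i+kx$ with $1\le k\le m$ satisfies $N(t-x)\le2N(t)$. For this $t$, (7) gives $N(t)\theta_i\le\nu\{2N(t)\}^{1/2}$, and (8) follows.

*Step 2: nodes away from $t_0$.* If $y_i\ge t_0+x$, then (7) gives $i\theta_i\le\nu N(y_i-x)^{1/2}$. Multiplying by (8) yields $i\theta_i^2\le2\nu^2D_0^{1/2}$. These nodes contribute at most the order in (6). By symmetry, so do those with $y_i\le t_0-x$.

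*Step 3: nodes near $t_0$.* Let $V=\{i:|y_i-t_0|<x\}$, let $I$ be the interval with centre $t_0$ and radius $(m+1)x$, and put $k_\pm=1+n_I^\pm$. By (8) and its counterpart, $-a_-\le\theta_i\le a_+$ on $V$, where $a_\pm=2\nu k_\pm^{-1/2}$. By (7), its counterpart and $\sum\theta_i=0$,
$$
\Big|\sum_V\theta_i\Big|\le\nu\{n_I+\min(k_+,k_-)\}^{1/2}.
$$
Summing the inequality $\theta_i^2\le a_+a_-+(a_+-a_-)\theta_i$ over $V$ gives
$$
\sum_V\theta_i^2\le\frac{4\nu^2n_I}{(k_+k_-)^{1/2}}+2\nu^2\Big(1+\frac{n_I}{\min(k_+,k_-)}\Big)^{1/2}\le6\nu^2D_0^{1/2}.
$$
This proves (6). ∎

**Proof of (b).** Fix a small $\zeta>0$ and put $D_1=\min\{n,D(1)\}$. If $D_1\le64/\zeta^4$, take $\boldsymbol\beta=\boldsymbol\beta^*$, with $\alpha_i=\zeta v^{-1/2}$ at one most popular node and $\alpha_i=0$ elsewhere. After recentring, $\Delta\ge\zeta^2/4$. By (3), the chi-square divergence from the null is $O(\zeta^2)$, which settles this case.

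Otherwise, let $I$ attain $D(1)$, and put $l=n_I$ and $k_\pm=1+n_I^\pm$. Complementing the graph reverses the signs of all parameters, so we may assume $k_+\le k_-$. Then $l>k_+$, since $D(1)>4$. Obtain $\boldsymbol\beta$ by moving all $y_i^*\in I$ to their midrange. Define
$$
a_+=\zeta k_+^{-1/2},\qquad a_-=\zeta\min\{k_-^{-1/2},(k_+/l)^{1/2}\},\qquad a_0=\zeta l^{-1/2},
$$
so that $a_-,a_0\le a_+$.

Let $\alpha_i=v^{-1/2}g_i$, with $g_i=a_+$ above $I$ and $g_i=-a_-$ below $I$. Inside $I$, let the $g_i$ be independent copies of a variable $g\in\{a_+,-a_-\}$ with mean $a_0$. Every such pair is concordant. Since $\mathbb Eg^2=a_+a_-+(a_+-a_-)a_0$,
$$
\max(a_+a_-,a_+a_0)\le\mathbb Eg^2\le2\zeta^2l^{-1/2}.
$$
If $k_-\ge l$, then $D(1)\le4l/k_+$. If $k_-<l$, then $n\le3l$ and $D(1)\le4l^2/(k_+k_-)$. In both cases,
$$
\mathcal E:=l\,\mathbb Eg^2\ge\zeta^2D_1^{1/2}/2\ge4 .
$$

We have $\mathrm{Var}(\sum g_i^2)\le\zeta^2\mathcal E$ and $\mathbb E(n\bar g^2)\le10\zeta^2$. Outside prior probability $11\zeta^2$, it follows that $\sum g_i^2\ge\mathcal E/2$ and $n\bar g^2\le1$. The recentred pair then lies in $\mathcal C(\mathcal B,\mathcal E/8)$.

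The rows remain independent under the mixture. By (3), the second moment of the likelihood ratio of row $i$ is at most $\mathbb Ee^{\Xi}$, where $\Xi=\sum_{j\ne i}w_j\chi_j(\alpha_i)\chi_j(\alpha_i')$ and $\alpha_i'$ is an independent copy of $\alpha_i$. Here $|\Xi|\lesssim|g_ig_i'|\le\zeta^2$. The rows outside $I$ together contribute a factor $e^{O(\zeta^2)}$. Each row inside $I$ contributes at most
$$
1+\mathbb E\Xi+\mathbb E\Xi^2\le1+C\{a_0^2+(\mathbb Eg^2)^2\}\le1+C\zeta^2/l .
$$
The chi-square divergence is again $O(\zeta^2)$. Hence $\Pi(\mathcal B,\mathcal E/8)\le\tau+O(\zeta)$, and we choose $\zeta$ small. ∎

### 5.3 Proofs for Theorem 3

Let $y_+$ and $y_-$ be the largest and smallest $y_i^*$. Condition (1) forces $L_n\lesssim\log n$. Uniformly over $\mathcal B_n$,
$$
\min_jnw_j\gtrsim n^\eta,\qquad \max_jw_j\lesssim\frac{v\log n}n,\qquad \frac{n^{1/2}}{\log n}\lesssim M_\pm\lesssim n^{1-\eta/2}. \tag{9}
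$$
The middle bound holds because each $\beta_j^*$ is within distance one of at least $cn/(1+L_n)$ others.

The minimum of $w_j^*$ is attained at an end, so every unit interval contains $O(M)$ of the $y_i$. Within $3\log n$ of $y_\pm$, consecutive $y_i^*$ have spacing $M_\pm^{-1}\{1+O(n^{-\eta/2}\log n)\}$. Thus, uniformly for $0\le t\le2\log n$, the number of $y_i$ within $t$ of $y_\pm$ is $M_\pm\{t+o(1)\}$.

**Lemma 3.** *Assume (9), $\|\boldsymbol h\|_\infty\lesssim(\log n)^{1/2}$ and $\Delta\le M^{1/2}n^{o(1)}$. Condition on in-degrees with $\hat v/v\to1$. In (2), allow any signs $\sigma_i$, any $\lambda$ with $\lambda v^{1/2}\to s$, and any $J_i\ge0$ with $\sum J_i^2\asymp M$ and $\sum(J_i+J_i^4)\lesssim M$. Then, uniformly in $i$,*
$$
\log(1+\mathbb E\xi_i)=\{s+o(1)\}\sigma_ih_i+o(M^{-1/2}),
$$
*and*
$$
\frac{T-\mathbb ET}{\{(e^{s^2}-1)\sum J_i^2\}^{1/2}}\to N(0,1).
$$
*If $\boldsymbol\alpha=0$, then also $\mathbb E\xi_i=0$, $\mathbb E\xi_i^4\lesssim1$ and $\sum J_i^2\xi_i^2=\{e^{s^2}-1+o_p(1)\}\sum J_i^2$.*

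**Proof that $\phi_2$ has power at least $\Phi(\delta-z_\tau)-o(1)$.** Take any sequence in $\mathcal C(\mathcal B_n,\rho_n)$. Passing to subsequences, we may assume that the conclusion of Lemma 2 holds, since otherwise $\phi_1$ has power tending to one. Here $x,\nu\lesssim(\log n)^{1/2}$.

*Step 1: the signal lies at the two ends.* The partial sums $G_k=\sum_{i\le k}\theta_i$ are concave and nonnegative, with $G_0=G_n=0$. Let $G$ be their maximum. Then $\theta_i\ge-4G/n$ for $i\le3n/4$.

Apply (ii) with $t=y_k$, where $k\le\lceil n/2\rceil$. The resulting set contains $\{1,\ldots,k\}$ and lies in $\{1,\ldots,k+W\}$, with $W\lesssim xM=o(n)$. Hence
$$
G_k\le\nu(k+W)^{1/2}+4WG/n .
$$
Concavity gives $G_{\lceil n/2\rceil}\ge G/3$, so $G\lesssim\nu n^{1/2}$ and then $G_k\lesssim\nu(k+W)^{1/2}$. The partial sums of $\boldsymbol\theta-c\boldsymbol h$ are nonnegative. Therefore $\|\boldsymbol h\|_\infty\lesssim\nu$ and
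$$
\sum_{i\le k}h_i\lesssim\nu(k+W)^{1/2}\quad(k\le\lceil n/2\rceil),\qquad h_i\ge-C\nu n^{-1/2}\quad(i\le3n/4). \tag{10}
$$
It follows that $h_i^2\le n^{o(1)}\min\{1,(i+M)/i^2\}$ for $i\le\lceil n/2\rceil$, with a symmetric bound at the other end. Summing gives $\Delta\le M^{1/2}n^{o(1)}$.

Let $H=\lceil n^{1/2-\eta/8}\rceil$. By (9), $H=o(M_\pm)$ and
$$
\sum_{H<i\le n-H}h_i^2\le n^{o(1)}(1+M/H)=o(M^{1/2})=o(\Delta). \tag{11}
$$

*Step 2: the scores.* By Lemma 1(d) and Step 1, the bias of $\hat p_j$ is negligible compared with its standard deviation $\{1+o(1)\}(w_j/n)^{1/2}$. The independent errors $\hat y_j-y_j$ therefore tend to $N(0,1)$, uniformly in $j$. Bernstein's inequality bounds their tails by $Ce^{-ct^2}$ for $t\le\log n$.

With probability tending to one, all these errors are $O((\log n)^{1/2})$. On that event, $\hat M_\pm/M_\pm\to1$ and $\max|R_i-i|=o(n)$. By (10) and its counterpart, we then have $\sigma_ih_i\ge-o(M^{-1/2})$ for all $i$.

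The function $J$ is decreasing, and $\int_0^\infty J^k=\int\omega^{k-1}\varphi<\infty$ for $k\ge1$. Comparing sums with integrals gives, on the same event,
$$
\sum(J_i+J_i^4)\lesssim M,\qquad \sum J_i^2=\{\mathcal I+o(1)\}M .
$$
For fixed $z$, dominated convergence and Chebyshev's inequality give
$$
M_+^{-1}\#\{j:\hat y_j\ge y_++z\}\to\int_0^\infty\{1-\Phi(z+t)\}\,dt=\Psi(z)
$$
in probability. By monotonicity, the convergence is uniform on compact sets. Thus, for fixed $K$, we have $J_i=\omega(\hat y_i-y_+)\{1+o_p(1)\}$ uniformly over nodes with $|\hat y_i-y_+|\le K$.

For $i\le H$, we have $y_i-y_+\to0$, so $\hat y_i-y_+$ is asymptotically standard normal. The last $H$ nodes behave symmetrically. Since $\max h_i^2=o(\Delta)$, Chebyshev's inequality and (11) give
$$
\Delta^{-1}\sum J_ih_i^2\ge\int_{-K}^K\omega\varphi-o_p(1).
$$
As $K$ is arbitrary, $\sum J_ih_i^2\ge\{\mathcal I-o_p(1)\}\Delta$.

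*Step 3: the drift.* By the definition of $s$, the function $(e^{st}-1)/t^2$ on $t>0$ is minimized at $t=s$. Lemma 3 and the lower bound on $\sigma_ih_i$ therefore give
$$
\mathbb E(\xi_i\mid\boldsymbol b)\ge\Big\{\frac{e^{s^2}-1}{s^2}-o(1)\Big\}h_i^2-o(M^{-1/2}).
$$
Multiplying by $J_i$ and summing,
$$
\frac{\mathbb E(T\mid\boldsymbol b)}{\{(e^{s^2}-1)\sum J_i^2\}^{1/2}}\ge\{1-o_p(1)\}\frac{\Delta}{(2r_n)^{1/2}}\ge\delta-o_p(1).
$$
Now apply the normal limit in Lemma 3 twice, with the same in-degrees. Taking $\boldsymbol\alpha=0$ shows that the standardized critical value tends to $z_\tau$. Taking the true $\boldsymbol\alpha$ gives the stated power. ∎

**Proof that no test does better.** *Step 1: the priors.* Fix $K\ge1$ and $\delta'>\delta$. Define $\gamma\asymp M^{-1/2}$ by $s^2\gamma M=\delta'(2r_n)^{1/2}$, and put $\lambda=s(v^*)^{-1/2}$. Let $V_\pm$ be the nodes with $y_i^*$ within $K$ of $y_\pm$, and let $V=V_+\cup V_-$. For $i\in V_\pm$, put $\sigma_i=\pm1$, draw independent $t_i$ uniformly from $[0,K]$, and set
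$$
y_i=y_\pm\mp t_i,\qquad \alpha_i=\sigma_i\lambda\,1\{t_i\le\gamma\}.
$$
Outside $V$, set $y_i=y_i^*$ and $\alpha_i=0$. Let $\mathbb P_1$ be the resulting mixture, and $\mathbb P_0$ the mixture with the same law of $\boldsymbol\beta$ and with $\boldsymbol\alpha=0$.

The pairs are concordant. The numbers $N_\pm$ of nonzero $\alpha_i$ in $V_\pm$ satisfy $N_++N_-=\gamma M\{1+o_p(1)\}$. The ordered $y_i$ differ from the ordered $y_i^*$ by $o_p(1/\log n)$, and recentring moves them by $O_p((M/n)^{1/2})$. With prior probability tending to one, the null vector thus lies in $\mathcal B_n$ and the recentred alternative lies in $\mathcal C(\mathcal B_n,\rho_n)$.

*Step 2: factorizing the likelihood ratio.* Put $\psi(a,p)=\log\{1+p(e^a-1)\}$, and let $\bar\psi_j(a)$ be the prior mean of $\psi(a,p_j)$. The ratio $\mathcal L=d\mathbb P_1/d\mathbb P_0$ is the mean of
$$
\exp\Big\{\sum_i\alpha_id_i-\sum_{i\ne j}\psi(\alpha_i,p_j)\Big\}
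$$
over the posterior law of the $t_i$ under $\mathbb P_0$. Define $\tilde{\mathcal L}$ by replacing $\psi(\alpha_i,p_j)$ with $\bar\psi_j(\alpha_i)$. Then
$$
\mathbb E_0|\mathcal L-\tilde{\mathcal L}|\le\mathbb E|e^\Gamma-1|,\qquad \Gamma=\sum_{i\ne j}\{\psi(\alpha_i,p_j)-\bar\psi_j(\alpha_i)\},
$$
where the expectation on the right is over the prior.

Let $\Gamma_\pm=\sum_{j\in V}\{\psi(\pm\lambda,p_j)-\bar\psi_j(\pm\lambda)\}$. Its summands are independent and centred. By (9), each is bounded by $C\lambda(w_j^*/n)^{1/2}\le n^{-1+o(1)}$. By Hoeffding's inequality, the sub-Gaussian norms of $N_\pm$ and $\Gamma_\pm$ are at most $CM^{1/2}$ and $M^{1/2}n^{-1+o(1)}$, respectively. Moreover,
$$
|\Gamma|\le\sum_\pm N_\pm\big(|\Gamma_\pm|+n^{-1+o(1)}\big).
$$
The sub-exponential norm of $\Gamma$ is therefore at most $Mn^{-1+o(1)}\to0$, and $\mathbb E_0|\mathcal L-\tilde{\mathcal L}|\to0$.

Under $\mathbb P_0$, the $t_i$ are independent given the graph, and the posterior of $t_i$ depends only on $b_i$. Put $J_i=\gamma^{-1}\mathbb P_0(t_i\le\gamma\mid b_i)$ on $V$ and $J_i=0$ elsewhere. With $\xi_i$ as in (2),
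$$
\tilde{\mathcal L}=\prod_{i\in V}\{1-\gamma J_i+\gamma J_i(1+\xi_i)e^{\epsilon_i}\},\qquad \epsilon_i=\sum_{j\ne i}\{\psi(\sigma_i\lambda,\hat p_j)-\bar\psi_j(\sigma_i\lambda)\}.
$$
Given $\boldsymbol\beta$, the sums $\sum_j\{\psi(\pm\lambda,\hat p_j)-\psi(\pm\lambda,p_j)\}$ have mean and variance $O(\lambda^2v/n)=O(1/n)$. Each summand is at most $C\lambda\|\hat{\boldsymbol p}-\boldsymbol p\|_2=O_p(n^{-1/2})$ in absolute value. Together with the bound on $\Gamma_\pm$, this gives $\max|\epsilon_i|=O_p(n^{-1/2})$.

*Step 3: the limit.* Let $f_t$ be the binomial mass function of $b_i$ when $t_i=t$. Then
$$
J_i=\frac{\gamma^{-1}\int_0^\gamma f_t(b_i)\,dt}{\int_0^Kf_t(b_i)\,dt}.
$$
Let $z$ be $b_i$ standardized under $f_0$ and multiplied by $\sigma_i$. Since $nw_i^*\to\infty$, a Taylor expansion gives
$$
\log\{f_t(b_i)/f_0(b_i)\}=-tz-t^2/2+o(1+|z|),
$$
uniformly in $t\le K$. Under $f_t$, the variable $z$ tends to $N(-t,1)$ and has bounded exponential moments. Thus all moments of $J_i$ are bounded. Its limit in law is $\varphi(z)/\{\Phi(z+K)-\Phi(z)\}$, where $z$ has density $\{\Phi(z+K)-\Phi(z)\}/K$.

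The $J_i$ are independent and $|V|\sim KM$. Hence $\sum(J_i+J_i^4)\lesssim M$ with probability tending to one, and in probability
$$
M^{-1}\sum J_i^2\to\mathcal I_K:=\int\frac{\varphi(z)^2}{\Phi(z+K)-\Phi(z)}\,dz .
$$
In particular, $\max\gamma J_i=o_p(1)$ and Lemma 3 applies with $\boldsymbol\alpha=0$. Removing the $\epsilon_i$ changes $\log\tilde{\mathcal L}$ by at most $C\max|\epsilon_i|\sum\gamma J_i(1+\xi_i)=O_p((M/n)^{1/2})$. Also $\gamma^3\sum J_i^3|\xi_i|^3=o_p(1)$. Therefore
$$
\log\tilde{\mathcal L}=\gamma\sum J_i\xi_i-\frac{\gamma^2}2\sum J_i^2\xi_i^2+o_p(1)\to N(-\delta_K^2/2,\delta_K^2),
$$
where $\delta_K^2=\gamma^2M\mathcal I_K(e^{s^2}-1)=\delta'^2\mathcal I_K/\mathcal I$.

The same limit holds for $\log\mathcal L$. The Neyman–Pearson lemma now gives $\limsup\Pi(\mathcal B_n,\rho_n)\le\Phi(\delta_K-z_\tau)$. Since $\mathcal I_1<\infty$, dominated convergence gives $\mathcal I_K\downarrow\mathcal I$. Letting $K\to\infty$ and $\delta'\downarrow\delta$ completes the proof of Theorem 3. ∎

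## 6 Proofs of supporting lemmas

### 6.1 Proof of Lemma 1

Parts (a)–(c) are trivial if $\hat w_j=0$, so let $1\le m=b_j\le n-2$. Write $x_l=e^{\alpha_l}$ and let $e_m$ be the elementary symmetric polynomial of degree $m$. The conditional probability of a set of senders to $j$ is proportional to the product of their $x_l$.

(a) The odds of $\pi_{ij}$ are $x_ie_{m-1}/e_m$, evaluated at $(x_l)_{l\ne i,j}$. With $E_m=e_m/\binom{n-2}m$, this gives $\epsilon_{ij}=-\log(E_m/E_{m-1})$. By Newton's inequalities, $E_m/E_{m-1}$ decreases in $m$ from the arithmetic mean of these variables to their harmonic mean. The bounds follow from $e^{\pm a}\le1\pm a+a^2$ for $|a|\le1$ and $\sum\alpha_l=0$.

(b) Exchanging $i$ and $k$, and then using negative correlation,
$$
\pi_{ij}-\pi_{kj}=(1-x_k/x_i)\,\mathbb P(a_{i,j}=1,a_{k,j}=0\mid\boldsymbol b)\ge(1-x_k/x_i)\pi_{ij}(1-\pi_{kj}).
$$
As $\pi_{kj}\le\pi_{ij}$, part (a) gives the claim.

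(c) The negative of the covariance equals $x_ix_k(e_{m-1}^2-e_{m-2}e_m)$, with the polynomials evaluated at $(x_l)_{l\ne i,j,k}$, divided by a quantity free of $i$ and $k$. The polynomial in parentheses has degree at most two in each variable. Its coefficients have the form $\binom{2l}l-\binom{2l}{l-1}\ge0$. Since all $x_l\in[e^{-1},e]$, changing $k$ alters the covariance by a factor of at most $e^6$. The absolute covariances sum over $k$ to $\pi_{ij}(1-\pi_{ij})$, because the column total is fixed. This proves (c).

(d) The formula for $\bar p_j=\mathbb E\hat p_j$ follows from $\mu(\alpha_i+\beta_j)=p_j+w_j\alpha_i+O(w_j\alpha_i^2)$. Also $\bar p_j\asymp p_j$ and $1-\bar p_j\asymp1-p_j$. The other claims follow from independence of the columns and
$$
\mathbb E\hat w_j=\bar p_j(1-\bar p_j)-\mathrm{Var}\,\hat p_j,\qquad \mathrm{Var}\,\hat w_j\le\mathrm{Var}\,\hat p_j\le\frac{\bar p_j(1-\bar p_j)}{n-1}.\qquad∎
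$$

### 6.2 Proof of Lemma 2

Put $U(S)=\sum_Su_i=-U(S^c)$, and work with the smaller of the two sets. Under $H_0$, given $\boldsymbol b$, this is a centred sum of NA variables whose variances total at most $\langle S\rangle\hat v$. By Bernstein's inequality, it exceeds the threshold with probability at most $2n^{-4}$. Since $|\mathcal S|\le2n$, the size is at most $1/n$.

Under the alternative, we claim that the following hold outside probability $O(1/n)$:

1. $\hat v\asymp v$;
2. $|U(S)-\mathbb E\{U(S)\mid\boldsymbol b\}|\lesssim\langle S\rangle^{1/2}\{(\hat v\log n)^{1/2}+\log n\}$ for all $S\in\mathcal S$;
3. $b_i>b_j$ whenever $y_i-y_j\ge x$.

The first follows from Lemma 1(d), and the second from Lemma 1(a) and Bernstein's inequality.

For the third, write $p_i=\sin^2\vartheta_i$, so that $p_i-p_j=\sin(\vartheta_i-\vartheta_j)\sin(\vartheta_i+\vartheta_j)$. The first factor is at least $x/(\pi n^{1/2})$. The second is at least $\{p_i(1-p_j)\}^{1/2}$, which dominates $w_i^{1/2}$, $w_j^{1/2}$ and the first factor. Hence
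$$
n(p_i-p_j)\gtrsim x\max\{(nw_i)^{1/2},(nw_j)^{1/2},x\}.
$$
Moreover, $\mathbb E(b_i-b_j)\ge e^{-1}n(p_i-p_j)-1$ and $\mathrm{Var}(b_i-b_j)\lesssim n(w_i+w_j)$. Bernstein's inequality gives $\mathbb P(b_i\le b_j)\le e^{-cx^2}\le n^{-3}$, and a union bound applies.

Fix an outcome at which all three statements hold and $\phi_1$ accepts. By Lemma 1, the sequence $\pi_{ij}-\hat p_j-c\hat w_j\alpha_i$, $i\ne j$, is nonincreasing in $i$ and is $O(\hat w_j)$. Extend it to $i=j$ by repeating an adjacent term. This defines a number $\pi_{jj}$ with $\epsilon_j:=\pi_{jj}-\hat p_j=O(\hat w_j)$. With $\bar\epsilon$ the mean of the $\epsilon_j$, put
$$
\theta_i=v^{-1/2}\Big\{\sum_{j=1}^n(\pi_{ij}-\hat p_j)-\bar\epsilon\Big\}=v^{-1/2}\{\mathbb E(u_i\mid\boldsymbol b)+\epsilon_i-\bar\epsilon\}.
$$
Then $\sum\theta_i=0$, and $\theta_i-ch_i$ is nonincreasing for a smaller $c$. For every $S$,
$$
\Big|\sum_S(\epsilon_i-\bar\epsilon)\Big|\lesssim\min(\hat v,\langle S\rangle)\le(\hat v\langle S\rangle)^{1/2}.
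$$
Acceptance and statement 2 therefore give $|\sum_S\theta_i|\le\nu\langle S\rangle^{1/2}$ for all $S\in\mathcal S$. The singletons give (i). For (ii), take $S=\{i:b_i\ge\min_{y_k\ge t}b_k\}$. This set is empty, full or in $\mathcal S$, and statement 3 gives the required inclusions. ∎

### 6.3 Proof of Lemma 3

All expectations are conditional on $\boldsymbol b$. By independence of the columns, $\mathbb Ee^{td_i}=\prod_{j\ne i}\{1+\pi_{ij}(e^t-1)\}$. Lemma 1(a) gives $\pi_{ij}-\hat p_j=\hat w_j(\alpha_i+\epsilon_{ij})\{1+o(1)\}$, where
$$
v^{1/2}|\epsilon_{ij}|\le M^{1/2}n^{-1+o(1)}=o(M^{-1/2}).
$$
For $|t|\le4\lambda$, it follows that
$$
\log\frac{\mathbb Ee^{td_i}}{\mathbb E_0e^{td_i}}=tv^{1/2}h_i\{1+o(1)\}+o(M^{-1/2}),\qquad \log\mathbb E_0e^{td_i}=t\sum_{j\ne i}\hat p_j+\frac{t^2v}2+o(1).
$$
This proves the formula for the mean. It also gives $\log\mathbb E(1+\xi_i)^k=k(k-1)s^2/2+o(1)+O(|h_i|)$ for $k\le4$. Thus $\mathbb E\xi_i^4\le n^{o(1)}$ and
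$$
\mathrm{Var}\,\xi_i=e^{s^2}-1+o(1)+O(n^{o(1)}|h_i|).
$$
Since $\sum J_i^2|h_i|\lesssim(M\Delta)^{1/2}\le M^{3/4}n^{o(1)}$, we obtain $\sum J_i^2\mathrm{Var}\,\xi_i\sim(e^{s^2}-1)\sum J_i^2$. Lyapunov's theorem gives the normal limit for independent copies of the $\xi_i$.

To pass to the actual variables, use Lemma 1(c). For $i\ne k$ and $|t|,|t'|\le2\lambda$,
$$
\frac{\mathbb Ee^{td_i+t'd_k}}{\mathbb Ee^{td_i}\,\mathbb Ee^{t'd_k}}=\prod_{j\ne i,k}\{1+O(\lambda^2\hat w_j/n)\}=1+O(1/n). \tag{12}
$$
Hence $\sum_{i\ne k}J_iJ_k|\mathrm{Cov}(\xi_i,\xi_k)|\le M^2n^{-1+o(1)}=o(M)$. The variables $\sigma_i\xi_i$ are increasing functions of distinct rows, so they are NA. Newman (1984) proved that NA variables $X_k$ with finite variances satisfy, for all real $t_k$,
$$
\Big|\mathbb Ee^{\mathrm i\sum t_kX_k}-\prod_k\mathbb Ee^{\mathrm it_kX_k}\Big|\le\sum_{k\ne l}|t_kt_l\,\mathrm{Cov}(X_k,X_l)| .
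$$
This transfers the normal limit to $T$.

Finally, let $\boldsymbol\alpha=0$. Then $\mathbb E\xi_i=0$ by definition, and the fourth moments above are bounded. By (12), $\mathrm{Var}(\sum J_i^2\xi_i^2)\lesssim M+M^2/n=o(M^2)$, which gives the last assertion. ∎
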